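# Tree Codes for Coded Compressed Sensing: A Short Proof That Carries Do Not Affect Expected Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded compressed sensing relies on an outer tree code to reassemble messages from fragments. Amalladinne, Pradhan, Rush, Chamberland, and Narayanan revised this code by adding parity contributions modulo a power of two, and proved that its expected performance under hard decision decoding is unchanged. This article gives a short, self-contained proof of their theorem. The revised parity bits are the original ones plus carries, and a carry depends only on earlier generator columns. Every nontrivial parity test is therefore a fair coin toss in both codes. The same argument compares all higher moments of the number of surviving paths. An example shows that the exact failure probabilities can differ. We also simplify the proof of the Lipschitz property behind the state evolution of the accompanying decoder.

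**Index Terms.** Unsourced random access, coded compressed sensing, tree codes, universal hashing, belief propagation.

## I. Introduction and Background

In unsourced random access, many devices share one codebook and a receiver recovers the unordered list of their messages [1]. Coded compressed sensing makes this task tractable by cutting messages into fragments, which a tree decoder reassembles with the help of parity bits [2]. Fengler, Jung, and Caire paired this outer code with approximate message passing (AMP) [3]. Amalladinne et al. [4] then embedded belief propagation in the AMP denoiser. To compute beliefs by fast Fourier transforms, they replaced the bitwise sums in the parity equations by modular sums of integers.

This replacement makes the code nonlinear over $\mathbb F_2$. Nevertheless, Theorem 2 of [4] asserts that the revised code has the same expected performance as the original, with analogous decoding complexity. The proof in [4, Appendix A] has three stages. It isolates a *row* of a generator matrix to show that, for one fragment, a difference of parity contributions is uniform on the ring. It then extends this fact to several fragments. Finally, it compares entire paths and imports the analysis of [2]. We know of no other proof.

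Reading the generator matrices by *columns* replaces these stages with one binary equation, which covers both codes at once. This article offers three contributions.

1. We prove the theorem from that equation, for arbitrary block sizes, parity connections, and message distributions. No distribution on the ring is computed, and no result of [2] or [4] is used.
2. We determine how far the equivalence goes. Higher moments are never larger for the revised code. However, the further assertion in [4, Appendix A] that the failure probabilities coincide is false.
3. We give a brief proof of the other technical result of [4], the Lipschitz continuity of its denoiser. This part is independent of the first two.

The ingredients are classical. The fair coin argument for random binary matrices underlies the linear hash family of Carter and Wegman [5]. The triangular dependence of carries on lower digits is the basis of the T-functions of Klimov and Shamir [6]. Path counts for linear tree codes appear in [2], [7]. Ebert, Chamberland, and Narayanan [8] prove Lipschitz continuity for a related single-user denoiser under a girth condition; see also [9]. Measuring perturbations of belief propagation on a logarithmic scale is a standard device [10].

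### A. Organization

Section II defines the two codes and their decoder. Section III-A contains the entire proof of the theorem, and Section III-B examines its limits. Section IV states the Lipschitz property, which is proved in the Appendix. Section V concludes.

## II. System Model and Notation

### A. Two Tree Encoders

There are $K$ active devices with messages $\mathbf w_1,\dots,\mathbf w_K$. A message $\mathbf w$ consists of fragments $\mathbf w(\ell)\in\mathbb F_2^{w_\ell}$, where $\ell\in[L]=\{1,\dots,L\}$. Its $\ell$th coded block is $\mathbf w(\ell)$ followed by a parity vector $\mathbf p(\ell)$ of length $p_\ell$, with $p_1=0$. Either length may be zero, so the homogeneous blocks of [4] are included.

The vector $\mathbf p(\ell)$ is computed from the fragments indexed by a prescribed set $\mathcal W_\ell\subseteq[\ell-1]$. The two codes are compared with the same sets, and the fully connected code of [2] has $\mathcal W_\ell=[\ell-1]$. The entries of the matrices $\mathbf G_{j,\ell}\in\mathbb F_2^{w_j\times p_\ell}$ are independent fair bits, independent of the messages.

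Write $\oplus$ for addition over $\mathbb F_2$, and $[\mathbf x]_2$ for the integer with binary digits $\mathbf x$. The encoders are

$$
\text{original:}\qquad \mathbf p(\ell)=\bigoplus_{j\in\mathcal W_\ell}\mathbf w(j)\mathbf G_{j,\ell}, \tag{1}
$$

$$
\text{revised:}\qquad [\mathbf p(\ell)]_2\equiv\sum_{j\in\mathcal W_\ell}[\mathbf w(j)\mathbf G_{j,\ell}]_2 \pmod{2^{p_\ell}}. \tag{2}
$$

### B. Hard Decision Decoding

At each level, the decoder holds the $K$ transmitted blocks. It starts from a root fragment, whose sender we label 1. As in [2], [4], a *path* of depth $t$ is an index sequence $\mathbf i=(i_1,\dots,i_t)\in[K]^t$ with $i_1=1$. Its candidate message $\hat{\mathbf w}$ has fragments $\hat{\mathbf w}(j)=\mathbf w_{i_j}(j)$.

The path *survives* if, for every $\ell\le t$, the parity vector computed from $\hat{\mathbf w}$ equals the one sent by device $i_\ell$. The correct path $(1,\dots,1)$ always survives. Let $N_t$ count the other survivors of depth $t$. Decoding from this root fails when $N_L\ge1$.

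The decoder extends only surviving paths, so the number of nodes it checks is

$$
C=K\sum_{t=1}^{L-1}(1+N_t). \tag{3}
$$

The expected performance analyzed in [2] consists of the means $\mathbb E[N_t]$, the expected complexity, and the resulting Markov bound on failure.

### C. Notation

Let $\mathbf w(\mathcal W_\ell)$ be the concatenation of the fragments indexed by $\mathcal W_\ell$. Stack the matrices $\mathbf G_{j,\ell}$ in the same order. Denote the columns of the stack by $\mathbf g_{\ell,0},\dots,\mathbf g_{\ell,p_\ell-1}$, starting from the least significant digit. For a path $\mathbf i$ of depth $t$, define

$$
\boldsymbol\delta_\ell(\mathbf i)=\hat{\mathbf w}(\mathcal W_\ell)\oplus\mathbf w_{i_\ell}(\mathcal W_\ell),
\qquad
T(\mathbf i)=\sum_{\ell\le t:\ \boldsymbol\delta_\ell(\mathbf i)\ne\mathbf 0}p_\ell .
$$

In the terminology of [2], $T(\mathbf i)$ is the number of statistically discriminating parity bits. It depends on the messages and the path, but not on the matrices or the choice of encoder.

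## III. Tree Codes, Column by Column

### A. Survival of Candidate Paths

The following is Theorem 2 of [4], with the common performance of the two codes made explicit.

**Theorem 1.** *For any fixed messages, a path $\mathbf i$ survives with probability $2^{-T(\mathbf i)}$ under either encoder. Hence, for any message distribution, both codes satisfy*

$$
\mathbb E[N_t]=\sum_{\mathbf i\text{ of depth }t}\mathbb E\big[2^{-T(\mathbf i)}\big]-1,
\qquad
\mathbb E[C]=K\sum_{t=1}^{L-1}\big(1+\mathbb E[N_t]\big), \tag{4}
$$

*and obey the same bound $\Pr(N_L\ge1)\le\mathbb E[N_L]$.*

*Proof.* By long addition, digit $b$ of the parity vector $\mathbf p(\ell)$ of a message $\mathbf w$ is

$$
\mathbf w(\mathcal W_\ell)\,\mathbf g_{\ell,b}\ \oplus\ c_{\ell,b}(\mathbf w).
$$

Here $c_{\ell,b}=0$ under (1). Under (2), it is the incoming carry modulo two,

$$
c_{\ell,b}(\mathbf w)=\Big\lfloor 2^{-b}\sum_{j\in\mathcal W_\ell}\big([\mathbf w(j)\mathbf G_{j,\ell}]_2\bmod 2^b\big)\Big\rfloor\bmod 2 .
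$$

In both cases, $c_{\ell,b}(\mathbf w)$ depends only on $\mathbf w(\mathcal W_\ell)$ and the earlier columns $\mathbf g_{\ell,0},\dots,\mathbf g_{\ell,b-1}$. The path passes the test on this digit exactly when

$$
\boldsymbol\delta_\ell(\mathbf i)\,\mathbf g_{\ell,b}=c_{\ell,b}(\hat{\mathbf w})\oplus c_{\ell,b}(\mathbf w_{i_\ell}). \tag{5}
$$

Draw the columns one at a time, in lexicographic order of $(\ell,b)$. If $\boldsymbol\delta_\ell(\mathbf i)=\mathbf 0$, both sides of (5) vanish. Otherwise the left side is a fresh fair bit, while the right side and all earlier tests are already determined. The test then passes with conditional probability $1/2$.

There are $T(\mathbf i)$ tests of the second kind, so the path survives with probability $2^{-T(\mathbf i)}$. Summing over paths, averaging over messages, and using (3) gives (4). The failure bound is Markov's inequality. ∎

The two decoders run the same sequential search and, by the theorem, check equally many nodes on average at every depth. At each node they form the same vector-matrix products and add the same number of words, with or without carries. This is the complexity assertion of [4].

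**Remark 2.** The three properties listed in [4, Remark 1] can now be read off.

1. By (5), a parity block passes automatically if $\boldsymbol\delta_\ell(\mathbf i)=\mathbf 0$, and passes with probability $2^{-p_\ell}$ otherwise.
2. For independent uniform messages,
$$
\Pr\big(\boldsymbol\delta_\ell(\mathbf i)=\mathbf 0\big)=\prod_{j\in\mathcal W_\ell:\ i_j\ne i_\ell}2^{-w_j}.
$$
Each $j\in\mathcal W_\ell$ with $i_j=i_\ell$ removes a factor. Returning to a device thus makes the block less likely to discriminate.
3. For such messages, relabeling the devices preserves the joint law of the $\boldsymbol\delta_\ell(\mathbf i)$. This law therefore depends only on the partition of $[t]$ into positions with equal indices. A partition with $s$ classes corresponds to $\prod_{h=1}^{s-1}(K-h)$ paths. Grouping (4) accordingly gives the Bell number reduction of [2] for both codes.

### B. Beyond Expected Performance

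Equation (5) also applies to several paths simultaneously.

**Proposition 3.** *Fix the messages and a set $\mathcal S$ of paths of depth $t$. Let $\rho_\ell$ be the rank over $\mathbb F_2$ of $\{\boldsymbol\delta_\ell(\mathbf i):\mathbf i\in\mathcal S\}$. Under either encoder,*

$$
\Pr(\text{all paths in }\mathcal S\text{ survive})\le 2^{-\sum_{\ell\le t}p_\ell\rho_\ell},
$$

*with equality for the original code. Consequently, for every integer $k\ge1$, neither $\mathbb E[N_t^k]$ nor $\mathbb E\binom{N_t}{k}$ is larger for the revised code.*

*Proof.* Given the earlier columns, the equations (5) for $\mathbf i\in\mathcal S$ form a linear system of rank $\rho_\ell$ in the uniform vector $\mathbf g_{\ell,b}$. The system holds with probability $2^{-\rho_\ell}$ if it is consistent, and with probability zero otherwise. For the original code it is homogeneous, hence consistent. Multiplying over the columns proves the first claim. The second follows because $N_t^k$ and $\binom{N_t}{k}$ are sums of indicators of joint survival. ∎

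Every nonnegative integer $N$ satisfies $N-\binom N2\le\mathbf 1\{N\ge1\}\le N$. Both failure probabilities therefore lie in the interval

$$
\Big[\ \mathbb E[N_L]-\mathbb E_{\mathrm{original}}\tbinom{N_L}{2},\ \ \mathbb E[N_L]\ \Big].
$$

The closing sentence of [4, Appendix A] goes further and declares the two failure probabilities identical. This does not follow from equality of means, and it is false in general.

**Example 4.** Take $K=2$ independent uniform messages and $L=4$ blocks of two bits each. The first three blocks carry information, and the fourth is a parity block with $\mathcal W_4=\{1,2,3\}$. For $j\in[3]$, set

$$
X_j=\mathbf w_1(j)\mathbf G_{j,4}-\mathbf w_2(j)\mathbf G_{j,4},
$$

where the subtraction takes place in $\mathbb F_2^2$ under (1) and in $\mathbb Z/4\mathbb Z$ under (2).

A full path survives exactly when the $X_j$ with $i_j\ne i_4$ sum to zero. As the path runs through the seven erroneous choices, the set $\{j:i_j\ne i_4\}$ runs through the seven nonempty subsets of $[3]$. Thus, decoding fails exactly when some nonempty subsum of $X_1,X_2,X_3$ vanishes.

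Any three vectors in $\mathbb F_2^2$ are linearly dependent, so the original code fails with probability one. The revised code succeeds when $X_1=X_2=X_3=1$. This has positive probability, since it occurs when $\mathbf w_2=\mathbf 0$ and $[\mathbf w_1(j)\mathbf G_{j,4}]_2=1$ for each $j$.

The example reflects the classical fact that these two groups have different Davenport constants [11]. It shows that the phrase "expected performance" in the theorem must be understood as in Section II-B.

## IV. The Denoiser and State Evolution

The state evolution in [4] is obtained by invoking the general theory of Berthier, Montanari, and Nguyen [12]. The step proved specifically for the new decoder, in [4, Appendix C], is that its denoiser is Lipschitz. This step also has a short proof.

Section $\ell$ has $m_\ell=2^{w_\ell+p_\ell}$ entries and amplitude $d_\ell\ge0$. For an observation $\mathbf r$ and a noise level $\tau>0$, put

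$$
\theta(\ell,k)=\frac{2d_\ell\,\mathbf r(\ell,k)-d_\ell^2}{2\tau^2},
\qquad
\hat s(q,\theta)=\frac{qe^{\theta}}{qe^{\theta}+1-q}.
$$

The local estimates are $\lambda_\ell(k)=\hat s(q_\ell,\theta(\ell,k))$, for constants $q_\ell\in(0,1)$. Let $\mathcal G_a$ be the indicator that parity check $a$ is satisfied, and let $\mathcal N(\cdot)$ denote neighborhoods in the factor graph. Starting from $\mu_{a\to\ell}\equiv1$, each round of belief propagation computes

$$
\mu_{\ell\to a}(k)\propto\lambda_\ell(k)\prod_{a'\in\mathcal N(\ell)\setminus a}\mu_{a'\to\ell}(k),
$$

followed by

$$
\mu_{a\to\ell}(k)\propto\sum_{\mathbf k_a:\,k_\ell=k}\mathcal G_a(\mathbf k_a)\prod_{j\in\mathcal N(a)\setminus\ell}\mu_{j\to a}(k_j),
$$

where $\mathbf k_a=(k_j:j\in\mathcal N(a))$. After the last round, let $\mu_\ell=\prod_{a\in\mathcal N(\ell)}\mu_{a\to\ell}$. The zero word satisfies every check, so $\mu_\ell(0)>0$. The dynamic denoiser $\boldsymbol\eta$ of [4] has components

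$$
\eta(\ell,k)=\hat s\big(q(\ell,k),\theta(\ell,k)\big),
\qquad
q(\ell,k)=1-\Big(1-\frac{\mu_\ell(k)}{\|\mu_\ell\|_1}\Big)^{K}. \tag{6}
$$

**Proposition 5.** *For any fixed number of rounds, $\boldsymbol\eta$ is Lipschitz in $\mathbf r$. If one round is performed and any two sections share at most one check, every entry of its Jacobian has magnitude at most $Kd_{\max}/(4\tau^2)$. If, in addition, each section shares checks with at most four others, its Euclidean Lipschitz constant is at most*

$$
(1+4Km_{\max})\,\frac{d_{\max}}{4\tau^2}. \tag{7}
$$

*Proof.* See the Appendix. ∎

The triadic designs of [4] meet both graph conditions. For them, [4] treats one round and obtains the entrywise bound $Kd_{\max}/\tau^2$.

The constant (7) does not depend on $L$. Like the bound in [4], it gives no uniformity when $K$, $m_{\max}$, or $d_{\max}/\tau^2$ grows. Proposition 5 replaces [4, Appendix C] only; we do not revisit the theory of [12] or its other hypotheses.

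## V. Conclusion

The two tree encoders differ only by carries. Each carry is fixed before the column for its digit is drawn, so it cannot bias the test on that digit. This proves that expected performance and expected search size agree. Carries can make the tests of different paths incompatible, and so higher moments may decrease and exact failure probabilities may differ.

## Appendix: Lipschitz Continuity of the Dynamic Denoiser

Normalizing constants cancel in (6), so we omit them. The messages are then built from the local estimates by sums and products alone. Every $\mu_\ell(k)$ is thus a polynomial in the local estimates with nonnegative coefficients.

Fix an output $(\ell,k)$ and an input $r=\mathbf r(j,k')$. Among the local estimates, only $\lambda=\lambda_j(k')$ depends on $r$. With $\beta=d_j/\tau^2$,

$$
\partial_r\log\lambda=\beta(1-\lambda)\in[0,\beta].
$$

Let $\Delta$ bound the degree in $\lambda$ of all entries of $\mu_\ell$. Set $u=\mu_\ell(k)$ and $v=\sum_{h\ne k}\mu_\ell(h)$. Then $q(\ell,k)=U/(U+V)$, where

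$$
U=(u+v)^K-v^K,\qquad V=v^K .
$$

Both polynomials have nonnegative coefficients and degree at most $K\Delta$ in $\lambda$. If either is identically zero, $\eta(\ell,k)$ is constant. Otherwise both are positive, and

$$
\eta(\ell,k)=\sigma\big(\theta(\ell,k)+\log U-\log V\big),
\qquad \sigma(x)=\frac1{1+e^{-x}} .
$$

For $F\in\{U,V\}$, the ratio $\lambda\,\partial_\lambda F/F$ is a weighted average of the exponents of $\lambda$ in $F$. Hence $\partial_r\log U$ and $\partial_r\log V$ both lie in $[0,K\Delta\beta]$. Since $0\le\sigma'\le1/4$,

$$
|\partial_r\eta(\ell,k)|\le\frac{\beta}{4}\Big(K\Delta+\mathbf 1\{(j,k')=(\ell,k)\}\Big). \tag{8}
$$

This bound is independent of $\mathbf r$, so the smooth map $\boldsymbol\eta$ is Lipschitz.

Now suppose that one round is performed and any two sections share at most one check. We may take $\Delta=1$ if $j\ne\ell$ shares a check with $\ell$, and $\Delta=0$ otherwise. This gives the entrywise bound.

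If each section also has at most four neighboring sections, (8) shows that every absolute row sum and column sum of the Jacobian is at most (7). The inequality $\|\mathbf J\|_2^2\le\|\mathbf J\|_1\|\mathbf J\|_\infty$ for induced matrix norms completes the proof. ∎
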